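# LRL: A root-linearization framework for label-optimal regression in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling allows a regression problem to be solved after only a few of its responses are read. For scalar responses and the $\ell_p$ loss, about $d^{\max(1,p/2)}$ labels suffice in dimension $d$. For vector responses measured in general norms and $p>1$, the published sampling theorems reach this size only under uniform smoothness. Without it they give $d^{3/2}$ already for squared norms. Jambulapati, Lee, Liu and Sidford asked whether smoothness can be dropped, and we settle the minimization form of their question. We propose Lewis-weighted Root Linearization (LRL), which uses nonadaptive queries and needs no knowledge of the residual size. For arbitrary norms it finds a $(1+\varepsilon)$-approximate minimizer from $O(d^{p/2}/\varepsilon^p)$ labels when $p\ge2$, from $\tilde O(d/\varepsilon^{1+p/2})$ labels when $1<p<2$, and from $\tilde O(d/\varepsilon^2)$ labels when $p=1$. We prove lower bounds of the same orders against adaptive algorithms, assuming $\varepsilon\ge1/\mathrm{poly}(d)$ when $p>2$. Minimizing a reweighted sample can instead require $d^{(p+1)/2}$ labels. The method also removes the logarithmic factors from the best known bound for scalar $\ell_p$ regression with $p>2$.

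## 1. Introduction

Regression from a small number of labels is a basic task in statistics and machine learning. In experimental design, surrogate modeling and multi-task learning, the covariates are known in advance while each response is costly. Responses are often vectors, and the norm that measures their error depends on the application. These problems lead to the objective

$$
\Phi(\beta)=\sum_{i=1}^m\|X_i\beta-y_i\|_{(i)}^p,\qquad \beta\in\mathbb R^d. \tag{1}
$$

Here $p\ge1$, $X_i\in\mathbb R^{k_i\times d}$, $y_i\in\mathbb R^{k_i}$, and $\|\cdot\|_{(i)}$ is an arbitrary norm on $\mathbb R^{k_i}$. We make no statistical assumption on the responses. The aim is to minimize $\Phi$ within a factor $1+\varepsilon$ while reading few of the $y_i$.

For scalar responses, the label complexity is known up to logarithmic factors. Chen and Price [1] showed that it is $\Theta(d/\varepsilon)$ for $p=2$. It is $\tilde\Theta(d/\varepsilon^2)$ for $p=1$ [2, 3], $\tilde\Theta(d/\varepsilon)$ for $1<p<2$ [4], and $\tilde\Theta(d^{p/2}/\varepsilon^{p-1})$ for $p>2$ [5]. These methods sample terms and solve a reweighted problem. Their analyses need the sample to be a *sparsifier*, meaning that it approximates $\sum_i\|X_i\beta\|_{(i)}^p$ for all $\beta$ at once.

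Sparsifiers have been studied since the work of Bourgain, Lindenstrauss and Milman [6], and linear size was recently reached for $\ell_1$ [7]. The closest work to ours is that of Jambulapati, Lee, Liu and Sidford [8]. They obtain $\tilde O(d^{\max(1,p/2)}/\varepsilon^2)$ terms when the sum is $\min(p,2)$-uniformly smooth. Manoj and Ovsiankin [9] sharpen this for matrix block norms. Smoothness is automatic for $p=1$ and restrictive for $p>1$. For arbitrary norms and $1\le p\le2$, [8, Theorem 1.7] gives $\tilde O(d^{2-1/p}/\varepsilon^2)$ terms, and its authors ask whether the smoothness assumption is needed.

That question is posed for uniform approximation. In regression only the minimizer matters, and convex problems can be learnable from samples too small for uniform convergence [10, 11]. Stochastic gradient methods with importance sampling have been analyzed for scalar responses [12, 13]. As far as we know, however, the number of labels needed to minimize (1) in arbitrary norms has remained open, even for $p=2$ and constant $\varepsilon$.

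We determine this number by working with the $p$-th root of each loss. The root is a norm of an affine function, so each of its subgradients gives a scalar regression loss that lies below the original one. Our contributions are the following.

- We show that $\tilde O(d^{\max(1,p/2)})$ sampled terms suffice to minimize (1) at any fixed accuracy, with no assumption on the norms.
- We determine the dependence on $\varepsilon$. For every $p>1$ it differs from the scalar case, and for $1<p<2$ the exponent is $1+p/2$.
- We prove that solving a reweighted problem cannot give these guarantees when $p>1$. We also obtain a bound without logarithmic factors for scalar regression with $p>2$.

Section 2 gives the model and the main theorems, and Section 3 presents the algorithm. Section 4 compares it with reweighted minimization, and Section 5 treats scalar responses. Section 6 concludes. All proofs are in the appendices.

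## 2. Methodology

### 2.1. The query model

A *design* consists of the matrices $X_i$ and the norms $\|\cdot\|_{(i)}$. It is known to the learner, and a query to index $i$ reveals $y_i$. Let $\beta^*$ minimize $\Phi$, and put $\sigma=\Phi(\beta^*)^{1/p}$. An algorithm *succeeds* if its output satisfies $\Phi(\hat\beta)\le(1+\varepsilon)\sigma^p$.

Throughout, $p$ is fixed. The constants $c,C$ and those in $\lesssim$ and $O(\cdot)$ depend only on $p$ unless stated otherwise. A tilde hides logarithmic factors, and $|\cdot|$ is the Euclidean norm. For $p\le2$ we write

$$
\gamma=2\quad\text{if }p=1,\qquad\qquad \gamma=1+p/2\quad\text{if }1<p\le2 .
$$

Note that $\gamma\ge p$. For upper bounds we may discard terms with $X_i=0$ and factor out the common kernel of the $X_i$. We assume this has been done.

### 2.2. Theoretical properties of LRL

The sampling distribution is a version of Lewis's change of measure [14], in the block form of [8, Section 4]. We include a proof for arbitrary norms.

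**Proposition 1 (Lewis coordinates).** After an invertible linear change of $\beta$, there are probabilities $\tau_i>0$ and positive semidefinite matrices $\Sigma_i$, depending only on the design and $p$, such that

$$
\sum_i\tau_i\Sigma_i=I,\qquad \operatorname{tr}\Sigma_i=d,\qquad (v^\top\Sigma_iv)^{1/2}\le\tau_i^{-1/p}\|X_iv\|_{(i)}\le\sqrt d\,|v|\quad\text{for all }v. \tag{2}
$$

We use these coordinates for all upper bounds.

**Theorem 1 (Upper bounds).** For every design and every $0<\varepsilon\le1/2$, there is an algorithm with nonadaptive queries that succeeds with probability at least $9/10$ for every $y$. Its number of queries is

$$
O\big(d^{p/2}\varepsilon^{-p}\big)\quad\text{if }p\ge2,\qquad\qquad O\big(d\,\varepsilon^{-\gamma}\log^3(2d/\varepsilon)\big)\quad\text{if }1\le p<2 .
$$

**Theorem 2 (Lower bounds).** Let $0<\varepsilon\le\varepsilon_0(p)$. In each case below there is a design, using only the $\ell_\infty$ norm on $\mathbb R^2$, with the following property. Every adaptive randomized algorithm that makes at most $n$ queries and succeeds with probability at least $9/10$ for every $y$ satisfies the stated bound.

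(i) If $1\le p\le2$, then $n\gtrsim d\,\varepsilon^{-\gamma}$.

(ii) If $p\ge2$, $\varepsilon\ge d^{-\alpha}$ for a fixed $\alpha>0$, and $d\ge d_0(p,\alpha)$, then $n\ge c(p,\alpha)\,d^{p/2}\varepsilon^{-p}$.

**Remark 1.** (i) The bounds do not depend on $m$, on the $k_i$, or on the norms. In particular, the worst-case label complexity for sums of squared norms is $\Theta(d/\varepsilon^2)$.

(ii) The theorems concern labels only. Given the coordinates (2) and a pilot estimate, the algorithm for $p\ge2$ computes one subgradient per label. For $p<2$ one component is obtained from a minimax theorem. We claim no running time for that component, or for computing (2) in general norms.

## 3. Algorithm and convergence analysis

### 3.1. Subgradients and optimality conditions

Write $\mathbb E_\tau$ for the average over $i\sim\tau$, and let $\bar p=\min(p,2)$. Define

$$
f_i(\beta)=\tau_i^{-1/p}\|X_i\beta-y_i\|_{(i)},\qquad |v|_i=(v^\top\Sigma_iv)^{1/2},\qquad [v]=\big(\mathbb E_\tau|v|_i^{\bar p}\big)^{1/\bar p},
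$$

and let $B=\{v:[v]\le1\}$. Then $\Phi=\mathbb E_\tau f_i^p$, and $[v]=|v|$ when $p\ge2$.

**Proposition 2.** For all $\beta,u,v\in\mathbb R^d$, the following statements hold.

(i) The function $f_i$ is convex and $\sqrt d$-Lipschitz, and $|\beta-u|_i\le f_i(\beta)+f_i(u)$.

(ii) Every $a\in\partial f_i(\beta)$ satisfies $|a|\le\sqrt d$ and

$$
|f_i(\beta)+\langle a,u-\beta\rangle|\le f_i(u). \tag{3}
$$

(iii) If $p\le2$, then $|v|_i\le\sqrt d\,|v|\le d^{1/p}[v]$.

Inequality (3) is the root linearization. Its left side is a scalar absolute residual that agrees with $f_i$ at $\beta$.

We also use the standard optimality condition. Suppose that $\beta$ minimizes a finite average $\mathbb E f^p$ of such functions over a convex set. By the sum and chain rules, there are subgradients $a\in\partial f(\beta)$ such that, with $0^0=1$,

$$
\mathbb E\big[f(\beta)^{p-1}\langle a,u-\beta\rangle\big]\ge0\quad\text{for every }u\text{ in the set.} \tag{4}
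$$

### 3.2. Lewis-weighted root linearization

The algorithm uses random weights $w$ from Lemma 1 and, for $p<2$, a map $\mathcal G$ from Lemma 3. Neither depends on $y$. All later indices are drawn independently from $\tau$ and queried.

---

**Algorithm 1.** LRL

**Initialize.** Draw $w$, query its support, and let $\beta_0$ minimize $\sum_iw_if_i(\beta)^{\bar p}$.

**If $p\ge2$.** Set $p'=p/(p-1)$, $\delta=\varepsilon/100$, $\eta=(\delta/2)^{p-1}(p\sqrt d)^{-p}$, $T=\lceil600^p/(\eta\delta)\rceil$ and $S_0=0$. For $t=1,\dots,T$:

1. Set $\beta_t=\beta_0+|S_{t-1}|^{p'-2}S_{t-1}$, where the last term is $0$ if $S_{t-1}=0$.
2. Draw $i_t$ and choose $a_t\in\partial f_{i_t}(\beta_t)$.
3. Set $S_t=S_{t-1}-\eta\,p\,f_{i_t}(\beta_t)^{p-1}a_t$.

Output $\hat\beta=T^{-1}\sum_{t=1}^T\beta_t$.

**If $1\le p<2$.** Set $J=\lceil C\log(2d/\varepsilon)\rceil$.

1. Draw $n_1=\lceil5d\varepsilon^{-p}\rceil$ indices, and let $\theta$ be the largest observed $f_i(\beta_0)$.
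2. Draw a sample for $\mathcal G$. If $\theta>0$, then for each $\rho\in\{600\cdot2^{-j}\theta/\varepsilon:0\le j\le J\}$, apply $\mathcal G$ to the responses $(y_i-X_i\beta_0)/\rho$ and form the candidate $\beta_0+\rho\,\mathcal G$. In all cases, include $\beta_0$ as a candidate.
3. Draw $\lceil CJd\varepsilon^{-\gamma}\rceil$ indices. Output the candidate with the smallest sample average of $f_i^p$.

---

**Remark 2.** (i) The iteration for $p\ge2$ is mirror descent with a uniformly convex potential [15], analyzed by a self-bounding argument as in [16]. The potential and the loss have the same degree of homogeneity. Hence the step size does not involve $\sigma$, as with the tuning of the square-root Lasso [17].

(ii) For $p<2$ the ball $B$ can have Euclidean radius $d^{1/p-1/2}$, so the usual Euclidean analysis gives $d^{2/p}$ labels. We avoid this loss by covering only the linearizations (3) that occur along the run, at all scales. The proof draws on minimax duality [18], predictors indexed by their correction times [19], and sequential chaining with an offset [20].

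### 3.3. Convergence analysis

The pilot needs to be accurate only in the auxiliary norm $[\cdot]$, which is built from Euclidean blocks.

**Lemma 1 (Pilot).** There is a random $w\in\mathbb R_+^m$ such that, for every $y$, we have $[\beta_0-\beta^*]\le600\sigma$ with probability at least $0.98$. It has $O(d)$ nonzero entries if $p\ge2$, and $O(d\log^3(2d))$ if $p<2$.

**Lemma 2 (Refinement for $p\ge2$).** For any starting point $\beta_0$, any $0<\delta\le1/2$ and any $T\ge1$, the iteration with $\eta=(\delta/2)^{p-1}(p\sqrt d)^{-p}$ satisfies

$$
(1-\delta)\,\mathbb E\Phi(\hat\beta)\le\sigma^p+\frac{|\beta_0-\beta^*|^p}{\eta T}.
$$

**Lemma 3 (Refinement for $p<2$).** Let $0<\varepsilon\le1/2$. There are $T\lesssim d\varepsilon^{-\gamma}\log^3(2d/\varepsilon)$ and a map $\mathcal G$ from sequences of $T$ pairs $(i,y_i)$ to $B$ with the following property. If $\Phi$ has a minimizer in $B$ and $\sigma\le1$, then $\mathbb E\Phi(\mathcal G)\le\sigma^p+\varepsilon$ for independent indices drawn from $\tau$.

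**Lemma 4 (Unknown scale).** Let $p<2$ and $0<\varepsilon\le1/6$. If $[\beta_0-\beta^*]\le600\sigma$, then Algorithm 1 returns $\Phi(\hat\beta)\le(1+C\varepsilon)\sigma^p$ with probability at least $0.96$.

## 4. Comparisons to other methods

Table 1 compares Theorems 1 and 2 with earlier bounds. The last sparsifier entry follows from [8, Theorem 1.3] and John's theorem. A sparsifier of $\Phi$ itself is built using all responses. One built from the design alone gives, by the standard argument, a constant approximation factor.

**Table 1.** Numbers of sampled terms.

| Exponent | Scalar labels [1–5] | Sparsifiers for arbitrary norms [8] | Labels for arbitrary norms (this paper) |
|---|---|---|---|
| $p=1$ | $\tilde\Theta(d/\varepsilon^2)$ | $\tilde O(d/\varepsilon^2)$ | $\tilde\Theta(d/\varepsilon^2)$ |
| $1<p<2$ | $\tilde\Theta(d/\varepsilon)$ | $\tilde O(d^{2-1/p}/\varepsilon^2)$ | $\tilde\Theta(d/\varepsilon^{1+p/2})$ |
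| $p=2$ | $\Theta(d/\varepsilon)$ | $\tilde O(d^{3/2}/\varepsilon^2)$ | $\Theta(d/\varepsilon^2)$ |
| $p>2$ | $\tilde\Theta(d^{p/2}/\varepsilon^{p-1})$ | $\tilde O(d^p/\varepsilon^2)$ | $\Theta(d^{p/2}/\varepsilon^p)$ for $\varepsilon\ge d^{-\alpha}$ |

No choice of weights lets reweighted minimization match Theorem 1 for $p>1$. The proof places copies of a construction like Feldman's [11] on overlapping blocks of coordinates.

**Proposition 3.** Let $p>1$ and let $d$ be large. There is a design with the following property. Let $w\ge0$ be any random vector whose law does not depend on $y$ and which has at most $c\,d^{(p+1)/2}$ nonzero entries. Then for some $y$, with probability at least $1/2$, the function $\sum_iw_i\|X_i\beta-y_i\|_{(i)}^p$ has a minimizer with $\Phi(\beta)\ge\frac32\sigma^p>0$.

The proposition concerns the worst minimizer, which is what a sparsifier would control.

## 5. An application to scalar $\ell_p$ regression

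For Euclidean norms, a small excess loss forces a small distance to $\beta^*$. Restarting the iteration then saves a factor $1/\varepsilon$.

**Corollary 1.** Let $p\ge2$ and let all the norms be Euclidean, which includes scalar responses. Then $O(d^{p/2}/\varepsilon^{p-1})$ nonadaptive queries suffice for success with probability $9/10$.

For $p>2$ this is the order of the lower bound of Woodruff and Yasuda [5], and it removes the logarithmic factors from their upper bound. For $p=2$ it recovers the bound of [1].

## 6. Conclusions and future works

Uniform smoothness is not needed to minimize a sum of powers of norms from $\tilde O(d^{\max(1,p/2)})$ sampled terms. Up to logarithms, arbitrary norms change only the dependence on the accuracy. Three questions remain: removing the logarithmic factors for $p<2$, finding an efficient version of the map $\mathcal G$, and determining the label complexity for $p>2$ when $\varepsilon$ is smaller than every inverse power of $d$.

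## Appendix A. Preliminary Results and Supporting Lemmas

### A.1. Published results

**(R1)** [21] Let $M_1,\dots,M_m$ be positive semidefinite $k\times k$ matrices with sum $M$. There is $z\ge0$ with $O(k)$ nonzero entries such that $M\preceq\sum_iz_iM_i\preceq2M$.

**(R2)** [9, Theorem 1] Let $1\le p\le2$, and let $A_1,\dots,A_m$ be matrices with $d$ columns. Importance sampling gives a random $z\ge0$ with $\mathbb Ez_i\le1$ and $O(d\log^3(2d))$ nonzero entries. With probability at least $0.99$, it satisfies $\sum_iz_i|A_iv|^p\ge\frac12\sum_i|A_iv|^p$ for all $v$.

**(R3)** (Sudakov's inequality [22]) A bounded set $V\subset\mathbb R^d$ has a Euclidean $\rho$-net whose size has logarithm at most $C\rho^{-2}(\mathbb E\sup_{v\in V}\langle G,v\rangle)^2$. Here $G$ is a standard Gaussian vector.

**(R4)** [23] Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal P$ be convex. If $R(x,\pi)$ is continuous and convex in $x$ and affine in $\pi$, then $\min_x\sup_\pi R=\sup_\pi\min_xR$.

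### A.2. Supporting preliminary lemmas

In this subsection $1\le p<2$. For $F\ge0$ and $D\in\mathbb R$, put

$$
\Delta(F,D)=|F+D|^p-F^p-pF^{p-1}D\ \ge0 .
$$

**Lemma A.1.** For $0<\delta\le1$,

$$
(F+|D|)^{2p-2}|D|^{2-p}\lesssim\delta^{1-\gamma}\big(\Delta(F,D)+\delta F^p+\delta|F+D|^p\big).
$$

*Proof.* For $p=1$ this follows from $|D|\le F+|F+D|$. Let $p>1$, so that $1-\gamma=-p/2$. If $|D|\le\sqrt\delta F$, the left side is at most $4\delta^{1-p/2}F^p$.

Otherwise $F+|D|\le2|D|/\sqrt\delta$, and the left side equals

$$
\Big(\frac{F+|D|}{|D|}\Big)^pD^2(F+|D|)^{p-2}\le4\delta^{-p/2}D^2(F+|D|)^{p-2}.
$$

Taylor's formula with integral remainder gives $\Delta(F,D)\ge\frac{p(p-1)}2D^2(F+|D|)^{p-2}$. ∎

The next lemma is an entropy estimate of the kind used in [6].

**Lemma A.2.** For every $s>0$, the ball $B$ has a Euclidean $2s^{1-p/2}$-net $\mathcal N_s$ with $\log|\mathcal N_s|\lesssim ds^{-p}\log(2d)$.

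*Proof.* By (2), each $v\in B$ splits as $v=v'+v''$, where

$$
v'=\mathbb E_\tau\big[\mathbf 1_{\{|v|_i\le s\}}\Sigma_iv\big],\qquad v''=\mathbb E_\tau\big[\mathbf 1_{\{|v|_i>s\}}\Sigma_iv\big].
$$

A unit vector $z$ has $\mathbb E_\tau|z|_i^2=1$. By Cauchy–Schwarz,

$$
\langle z,v'\rangle\le\big(\mathbb E_\tau\mathbf 1_{\{|v|_i\le s\}}|v|_i^2\big)^{1/2}\le s^{1-p/2}.
$$

It therefore suffices to cover the vectors $v''$ at radius $s^{1-p/2}$. By Proposition 2(iii), $|v|_i\le d^{1/p}$. So $v''=0$ if $s\ge d^{1/p}$, and we may assume $s<d^{1/p}$.

Since $\operatorname{tr}\Sigma_i=d$, Jensen's inequality gives $\mathbb E\exp(|G|_i^2/4d)\le\sqrt2$. Hence $\mathbb E(|G|_i-x_0)_+\le1/d$ for $x_0=C\sqrt{d\log(2d)}$. Also,

$$
\langle G,v''\rangle\le\mathbb E_\tau\big[\mathbf 1_{\{|v|_i>s\}}|v|_i|G|_i\big]\le x_0s^{1-p}+d^{1/p}\,\mathbb E_\tau(|G|_i-x_0)_+ .
$$

As $d^{1/p-1}\le s^{1-p}$, the expected supremum over $v\in B$ is at most $(x_0+1)s^{1-p}$. Now apply (R3). ∎

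Fix $s>0$ and $T\ge1$. A *code at scale $s$* consists of a point $v_1\in\mathcal N_s$ and integers $(j_t,j_t')_{t\le T}$ with $\sum_t(|j_t|+|j_t'|)\le4ds^{-p}$. Given vectors $a_t,a_t'$, the code generates the sequence

$$
v_{t+1}=v_t+\frac sd\,(j_ta_t+j_t'a_t').
$$

There are at most $|\mathcal N_s|(4T+1)^{4ds^{-p}}$ codes.

**Lemma A.3.** Let $u\in B$ and $|a_t|,|a_t'|\le\sqrt d$. A code can be chosen so that $v_t$ depends only on $u$ and the vectors before time $t$, and

$$
\sum_t\big(|\langle a_t,u-v_t\rangle|-s\big)_+^p\le8d,\qquad\sum_t\big(|\langle a_t',u-v_t\rangle|-s\big)_+^p\le8d .
$$

*Proof.* Let $v_1$ be a net point nearest to $u$. At time $t$, let $e_t$ be whichever of $\langle a_t,u-v_t\rangle$ and $\langle a_t',u-v_t\rangle$ has the larger modulus. Let $k_t$ be $e_t/s$ rounded toward zero. Give the corresponding vector the coefficient $k_t$, and the other vector the coefficient $0$. Then

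$$
|u-v_{t+1}|^2\le|u-v_t|^2-\frac{2sk_te_t-s^2k_t^2}{d}\le|u-v_t|^2-\frac{sk_te_t}{d}.
$$

Summing gives $\sum_tsk_te_t\le4ds^{2-p}$. Since $sk_te_t\ge s^2|k_t|$, the coefficients form a code. If $|e_t|\ge s$, then $sk_te_t\ge e_t^2/2\ge s^{2-p}|e_t|^p/2$. Thus $\sum_t|e_t|^p\mathbf 1_{\{|e_t|\ge s\}}\le8d$, which implies both bounds. ∎

## Appendix B. Technical Proofs of Main Results

***Proof of Proposition 1.*** Let $K_i=\{a:\langle a,v\rangle\le\|X_iv\|_{(i)}\text{ for all }v\}$. These sets are compact, symmetric and nonzero, and together they span $\mathbb R^d$. Put $h_i(M)=\max_{a\in K_i}a^\top Ma$. On positive definite matrices consider

$$
\log\det M-\frac2p\,d^{1-p/2}\sum_ih_i(M)^{p/2}.
$$

This function tends to $-\infty$ at infinity and at singular matrices, so it has a maximizer. After a change of variables the maximizer is $I$.

Write $h_i=h_i(I)>0$ and $K_i^*=\{a\in K_i:|a|^2=h_i\}$. The one-sided derivative at $I$ in any symmetric direction $H$ is nonpositive, which means

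$$
\operatorname{tr}H\le\sum_i(h_i/d)^{p/2-1}\max_{a\in K_i^*}a^\top Ha .
$$

By separation, $I=\sum_i(h_i/d)^{p/2-1}M_i$ for some $M_i\in\operatorname{conv}\{aa^\top:a\in K_i^*\}$. Set $\tau_i=(h_i/d)^{p/2}$ and $\Sigma_i=dM_i/h_i$. The two identities in (2) hold, and taking traces gives $\sum_i\tau_i=1$. The inequalities follow from $v^\top M_iv\le\|X_iv\|_{(i)}^2\le h_i|v|^2$ and $\tau_i^{-2/p}=d/h_i$. ∎

***Proof of Proposition 2.*** Part (i) follows from (2) and the triangle inequality, and it gives $|a|\le\sqrt d$.

Every subgradient has the form $a=\tau_i^{-1/p}X_i^\top\phi$, where $\phi$ has dual norm at most one and $\langle\phi,X_i\beta-y_i\rangle=\|X_i\beta-y_i\|_{(i)}$. Hence $f_i(\beta)+\langle a,u-\beta\rangle=\tau_i^{-1/p}\langle\phi,X_iu-y_i\rangle$, which proves (3).

For (iii), rearrange $|v|^2=\mathbb E_\tau|v|_i^2\le(\sqrt d|v|)^{2-p}[v]^p$. ∎

***Proof of Lemma 1.*** We first construct $w$ with the stated sparsity such that $\mathbb Ew\le3\tau$ and, with probability at least $0.99$,

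$$
\sum_iw_i|v|_i^{\bar p}\ge[v]^{\bar p}\quad\text{for all }v. \tag{B.1}
$$

For $p<2$, apply (R2) to $A_i=\tau_i^{1/p}\Sigma_i^{1/2}$ and take $w_i=2z_i\tau_i$.

For $p\ge2$, let $\mathcal W$ be the set of $w\ge0$ with at most $Cd$ nonzero entries and $\sum_iw_i\Sigma_i\succeq I$. For any $h\in\mathbb R_+^m$, apply (R1) to the matrices $\tau_i\operatorname{diag}(\Sigma_i,h_i)$. This gives $w\in\mathcal W$ with $\langle w,h\rangle\le2\langle\tau,h\rangle$. Hence $\operatorname{conv}\mathcal W$ meets the open set $\{z:z<3\tau\}$. Otherwise separation would give a nonzero $h\ge0$ with $\langle w,h\rangle\ge3\langle\tau,h\rangle$ on all of $\mathcal W$. A convex combination in the intersection defines the law of $w$.

Now (B.1), Proposition 2(i), Minkowski's inequality and the choice of $\beta_0$ give

$$
[\beta_0-\beta^*]\le2\Big(\sum_iw_if_i(\beta^*)^{\bar p}\Big)^{1/\bar p}.
$$

The sum has expectation at most $3\sigma^{\bar p}$, and Markov's inequality completes the proof. ∎

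***Proof of Lemma 2.*** Let $\psi(S)=|S|^{p'}/p'$, where $1<p'\le2$. Convexity, the parallelogram law, and the concavity and subadditivity of $x^{p'/2}$ give

$$
\psi(S+g)-\psi(S)-\langle\nabla\psi(S),g\rangle\le\psi(S+g)+\psi(S-g)-2\psi(S)\le2|g|^{p'}.
$$

Put $g_t=pf_{i_t}(\beta_t)^{p-1}a_t$, which is a subgradient of $f_{i_t}^p$ at $\beta_t$. Note that $\nabla\psi(S_{t-1})=\beta_t-\beta_0$. Sum the inequality above with $g=-\eta g_t$, and use Young's inequality in the form $\psi(S_T)\ge\langle S_T,\beta^*-\beta_0\rangle-|\beta^*-\beta_0|^p$. We obtain

$$
\sum_t\langle g_t,\beta_t-\beta^*\rangle\le\frac{|\beta^*-\beta_0|^p}{\eta}+2\eta^{p'-1}\sum_t|g_t|^{p'}\le\frac{|\beta^*-\beta_0|^p}{\eta}+\delta\sum_tf_{i_t}(\beta_t)^p .
$$

The last step uses $|a_t|\le\sqrt d$ and the value of $\eta$. The left side is at least $\sum_t(f_{i_t}(\beta_t)^p-f_{i_t}(\beta^*)^p)$. Since $i_t$ is independent of $\beta_t$, the lemma follows by taking expectations and using the convexity of $\Phi$. ∎

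***Proof of Lemma 3.*** Let $0<\delta\le1/2$, to be chosen at the end. Put $L=\log(2d/\delta)$ and $T=\lceil dL\delta^{-\gamma}\rceil$.

*Step 1. Reduction to a prior.* Let $\mathcal Y$ be the set of responses $y$ for which $\Phi_y$ has a minimizer $u(y)\in B$ with $\Phi_y(u(y))\le1$. The maps from observation sequences to $B$ form a compact convex set in the product topology. For fixed $y$, the excess risk $\mathbb E\Phi_y(\mathcal G)-\Phi_y(u(y))$ depends on finitely many values of $\mathcal G$, and it is continuous and convex in them. By (R4), it suffices to bound the optimal Bayes risk uniformly over finitely supported priors on $\mathcal Y$.

Fix such a prior, draw $Y$ from it, and put $u=u(Y)$. Let $\omega_t=(i_t,Y_{i_t})$. An observation $\omega$ determines a function $f_\omega$ as in Section 3.1. Let $P_t$ be the conditional law of $\omega_t$ given $\omega_1,\dots,\omega_{t-1}$. Let $\beta_t$ minimize $P_tf_\omega^p$ over $B$, and choose subgradients $a_{t,\omega}$ satisfying (4). The estimator is the average of the $\beta_t$.

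For the analysis, draw an extra observation $\omega_t'\sim P_t$ at each time, using fresh randomness. Let $\mathcal F_t$ be generated by all real and extra observations up to time $t$. Then $\omega_t$ has law $P_t$ given $\mathcal F_{t-1}$, and $\omega_t'$ has law $P_t$ given $(Y,\mathcal F_{t-1})$. For functions $Z_t(\omega)$ determined by $(Y,\mathcal F_{t-1})$, write

$$
\mathsf A Z=\frac1T\sum_t\mathbb EZ_t(\omega_t),\qquad\mathsf A'Z=\frac1T\sum_t\mathbb EZ_t(\omega_t')=\frac1T\sum_t\mathbb E\,P_tZ_t .
$$

We suppress $t$ and $\omega$, and set

$$
F=f_\omega(\beta_t),\qquad D=\langle a_{t,\omega},u-\beta_t\rangle,\qquad\mathcal E=\mathsf AF^p-\mathbb E\Phi_Y(u).
$$

The index $i_t$ is independent of $(Y,\beta_t)$. Hence $\mathcal E\ge0$, and by convexity the Bayes risk is at most $\mathcal E$. Put $\Lambda=1+\mathcal E$. Since $F$ is determined by $\mathcal F_{t-1}$ as a function of $\omega$, we have $\mathsf A'F^p=\mathsf AF^p\le\Lambda$.

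Inequality (3) gives $\mathsf A|F+D|^p\le\mathbb E\Phi_Y(u)\le1$, and (4) gives $\mathsf A'(F^{p-1}D)\ge0$. Therefore

$$
\mathcal E\le\mathsf A\big(F^p-|F+D|^p\big)\le p\,(\mathsf A'-\mathsf A)(F^{p-1}D)-\mathsf A\Delta(F,D). \tag{B.2}
$$

*Step 2. Decomposition by scale.* Let $s_k=2^k\delta$, and let $K\lesssim L$ be the first index with $s_K\ge2d$. For $0\le k<K$, apply Lemma A.3 at scale $s_k$ to $u$ and the vectors $a_{t,\omega_t},a_{t,\omega_t'}$. Call the resulting sequence $v_t^k$. Define

$$
D^k=\operatorname{soft}_{s_k}\big(\langle a_{t,\omega},v_t^k-\beta_t\rangle\big),\qquad r^k=\big(|\langle a_{t,\omega},u-v_t^k\rangle|-s_k\big)_+,
$$

where $\operatorname{soft}_s(x)=\operatorname{sign}(x)(|x|-s)_+$. Put $D^K=r^K=0$.

If $|x-D|\le s$, then $\operatorname{soft}_s(x)$ lies between $0$ and $D$ and within $2s$ of $D$. Soft thresholding is also $1$-Lipschitz. Hence

$$
|D-D^k|\le\min(|D|,2s_k)+r^k. \tag{B.3}
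$$

This holds for $k=K$ as well, because $|D|\le2d$ by Proposition 2(iii).

For $k<K$, set $R^k=r^k+r^{k+1}$. Lemma A.3 and $\gamma\ge p$ give

$$
\mathsf A(R^k)^p+\mathsf A'(R^k)^p\lesssim d/T\le\delta^p. \tag{B.4}
$$

Let $W^k$ be $D^k-D^{k+1}$ clipped to $[-6s_k,6s_k]$. By (B.3),

$$
|D^k-D^{k+1}-W^k|\le R^k,\qquad|W^k|\le\min(2|D|,6s_k)+\min(R^k,6s_k). \tag{B.5}
$$

Define $Z^k=F^{p-1}W^k\mathbf 1_{\{\delta F\le s_k\}}$. Where the indicator vanishes, $F^{p-1}|W^k|\le6\delta F^p$. Since $D=(D-D^0)+\sum_{k<K}(D^k-D^{k+1})$, we get

$$
\Big|F^{p-1}D-\sum_{k<K}Z^k\Big|\le2\delta F^{p-1}+2F^{p-1}\sum_{k<K}R^k+6K\delta F^p. \tag{B.6}
$$

By Hölder's inequality and (B.4), the right side has average $O(L\delta\Lambda)$ under both $\mathsf A$ and $\mathsf A'$.

*Step 3. A martingale bound at each scale.* Let $\kappa=c_0\delta^{\gamma-1}$ with $c_0\le1/12$, and let $\lambda_k=\kappa s_k^{-p}$. The constants in this step do not depend on $c_0$. We have $|\lambda_kZ^k|\le6c_0\delta^{\gamma-p}\le1/2$.

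Fix deterministic codes at scales $s_k$ and $s_{k+1}$, omitting the second if $k=K-1$. The function $Z_t^k$ built from these codes does not involve $u$, so it is $\mathcal F_{t-1}$-measurable. For $|x|\le1/2$ we have $e^{-x-x^2}\le1-x$, and $1-x\le e^{-x}$ always. Successive conditioning therefore gives

$$
\mathbb E\exp\sum_t\Big(\lambda_k\big(P_tZ_t^k-Z_t^k(\omega_t)\big)-\lambda_k^2Z_t^k(\omega_t)^2\Big)\le1 .
$$

So the expected maximum of the exponent over all pairs of codes is at most the logarithm of their number. By Lemma A.2 this logarithm is $O(dLs_k^{-p})$. The maximum dominates the value for the random codes chosen in Step 2. Dividing by $\lambda_kT$ gives

$$
(\mathsf A'-\mathsf A)Z^k\le\lambda_k\mathsf A(Z^k)^2+\frac{CdL}{\kappa T}\le\lambda_k\mathsf A(Z^k)^2+\frac{C\delta}{c_0}. \tag{B.7}
$$

Since $p<2$, summing two geometric series gives $\sum_ks_k^{-p}\min(|D|,s_k)^2\lesssim|D|^{2-p}$. Also $s^{-p}\min(R,s)^2\le R^{2-p}$. Hence (B.5) implies

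$$
\sum_k\lambda_k(Z^k)^2\lesssim\kappa F^{2p-2}|D|^{2-p}+\kappa\sum_kF^{2p-2}(R^k)^{2-p}.
$$

By Lemma A.1, the first term has $\mathsf A$-average at most $Cc_0(\mathsf A\Delta(F,D)+\delta\Lambda)$. By Hölder's inequality and (B.4), the second has average at most $CK\kappa\delta^{2-p}\Lambda\lesssim L\delta\Lambda$.

*Step 4. Conclusion.* Substituting these estimates, (B.6) and (B.7) into (B.2) yields

$$
\mathcal E\le(Cc_0-1)\,\mathsf A\Delta(F,D)+\frac C{c_0}L\delta\,(1+\mathcal E).
$$

Fix $c_0$ so that the first term is nonpositive. Then choose $\delta=c\,\varepsilon/\log(2d/\varepsilon)$ with $c$ so small that $CL\delta/c_0\le\varepsilon/2$. This gives $\mathcal E\le\varepsilon$. Since $\gamma\le2$, it also gives $T\lesssim d\varepsilon^{-\gamma}\log^3(2d/\varepsilon)$. ∎

***Proof of Lemma 4.*** *A good candidate exists.* Let $\sigma_0=\Phi(\beta_0)^{1/p}$. Proposition 2 gives $\sigma_0\le601d\sigma$ and $[\beta_0-\beta^*]\le2\sigma_0$. Let $O=\{i:f_i(\beta_0)>\theta\}$.

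The event $\tau(O)>\varepsilon^p/d$ has probability at most $(1-\varepsilon^p/d)^{n_1}\le e^{-5}$. By Markov's inequality, $\theta^p\le100n_1\sigma_0^p$ with probability at least $0.99$. So with probability at least $0.98$ we have both $\tau(O)\le\varepsilon^p/d$ and $\theta\lesssim n_1d\sigma$. Assume this, and consider two cases.

Suppose $\theta\le\varepsilon\sigma_0$. Proposition 2 gives $|f_i(\beta_0)-f_i(\beta^*)|\le2d^{1/p}\sigma_0$. Restricting to $O$ and using Minkowski's inequality,

$$
\sigma\ge(\sigma_0-\theta)-2d^{1/p}\sigma_0\,\tau(O)^{1/p}\ge(1-3\varepsilon)\sigma_0 .
$$

Thus the candidate $\beta_0$ has excess loss $O(\varepsilon\sigma^p)$.

Suppose instead $\theta>\varepsilon\sigma_0$. Then $\theta/(n_1d)\lesssim\sigma<\theta/\varepsilon$, so the grid contains some $\rho\in[600\sigma,1200\sigma]$. The rescaled problem has the minimizer $(\beta^*-\beta_0)/\rho\in B$ and minimum at most one. By Lemma 3 and Markov's inequality, its candidate has excess loss $O(\varepsilon\sigma^p)$ with probability at least $0.99$.

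*Validation selects a good candidate.* For a candidate $\beta$, put

$$
e(\beta)=\Phi(\beta)-\sigma^p,\qquad F=f_i(\beta^*),\qquad D=f_i(\beta)-F,\qquad V=(F+D)^p-F^p .
$$

Convexity and (4) give $\mathbb E_\tau F^{p-1}D\ge0$, and so $\mathbb E_\tau\Delta(F,D)\le e(\beta)$. Proposition 2 gives $|D|^p\le2^pd\,\Phi(\beta)$. Since $V^2\le p^2(F+|D|)^{2p-2}D^2$, Lemma A.1 with $\delta=\varepsilon$ yields

$$
\mathbb E_\tau V^2\lesssim d\,\Phi(\beta)\,\varepsilon^{1-\gamma}\big(e(\beta)+\varepsilon\Phi(\beta)\big)\lesssim d\varepsilon^{-\gamma}\big(e(\beta)+\varepsilon\sigma^p\big)^2 .
$$

Apply Chebyshev's inequality to each of the at most $J+2$ candidates. With probability at least $0.99$, every sample mean of $V$ is within $\frac12(e(\beta)+\varepsilon\sigma^p)$ of $e(\beta)$. The output minimizes this sample mean. Hence $e(\hat\beta)\le3e(\beta)+2\varepsilon\sigma^p$ for every candidate $\beta$. ∎

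***Proof of Theorem 1.*** All indices can be drawn before any response is read. Condition on the event of Lemma 1.

For $p\ge2$, Lemma 2 gives $\mathbb E\Phi(\hat\beta)\le\frac{1+\delta}{1-\delta}\sigma^p\le(1+4\delta)\sigma^p$. Markov's inequality for the excess loss bounds the conditional failure probability by $4\delta/\varepsilon=0.04$. For $p<2$, apply Lemma 4 with $\varepsilon$ divided by a constant. In both cases, adding the sample sizes gives the stated bound. ∎

***Proof of Theorem 2.*** Take $X_i\beta=(\langle a_i,\beta\rangle,0)$, $y_i=(b_i,\mu)$ and the $\ell_\infty$ norm. The $i$-th loss is then $\max(|\langle a_i,\beta\rangle-b_i|,\mu)^p$.

(i) Put $g=60\varepsilon$. If $p>1$, let $H=g^{-1/2}$ and $\rho=2/H$. If $p=1$, let $H=2$ and $\rho=2g$. For small $\varepsilon$ we have $H\ge2$ and $\rho\le1/2$. With $\pi=H^{-p}$, both cases give $\pi\rho^2\lesssim\varepsilon^\gamma$.

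Take $\mu=1$, and let the $a_i$ consist of $N$ copies of each coordinate vector. Draw $\xi\in\{\pm1\}^d$ uniformly. The labels of coordinate $j$ are independent, and equal $0$, $\xi_jH$, $-\xi_jH$ with probabilities $1-\pi$, $\pi(1+\rho)/2$, $\pi(1-\rho)/2$.

Let $\phi_j(x)$ be the average loss of coordinate $j$ at $\beta_j=x$. Then $\mathbb E\phi_j(0)\le2$. With $z=1/H$,

$$
\mathbb E[\phi_j(0)-\phi_j(\xi_j)]=\rho\,\frac{(1+z)^p-(1-z)^p}2-\Big(\frac{(1+z)^p+(1-z)^p}2-1\Big)\ge g .
$$

Indeed, the first term is at least $\rho z$. The bracket is at most $z^2$, and it vanishes for $p=1$.

For large $N$, with probability at least $0.99$, every $j$ has $\phi_j(0)\le3$ and $\phi_j(0)-\phi_j(\xi_j)\ge g/2$. By convexity, each coordinate with $\xi_j\hat\beta_j\le0$ then contributes at least $Ng/2$ to the excess loss, while $\sigma^p\le3Nd$. A successful output therefore has at most $d/10$ wrong signs. So the expected fraction of wrong signs is at most $0.21$.

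We may assume that no query is repeated. Flipping $\xi_j$ changes the law of each label of coordinate $j$ by Kullback–Leibler divergence $\pi\rho\log\frac{1+\rho}{1-\rho}\le4\pi\rho^2$. By the chain rule, the divergence between the two transcripts is at most $4\pi\rho^2$ times the expected number of queries to that coordinate. Apply Pinsker's inequality and average over $j$ and $\xi$. The expected fraction of wrong signs is at least

$$
\tfrac12\Big(1-\sqrt{2\pi\rho^2n/d}\Big).
$$

Hence $n\gtrsim d/(\pi\rho^2)\gtrsim d\varepsilon^{-\gamma}$.

(ii) We hide one large response among nearly orthogonal rows, as in [4, 5]. The floor $\mu$ makes it free to move along any one row.

Choose a prime $q\in[\sqrt d/2,\sqrt d]$, and set

$$
k=\lceil p(4\alpha+1)\rceil,\qquad\mu=k/q,\qquad H=2^{-p-1}/\varepsilon\ge2,\qquad m=\lfloor(H/\mu)^p\rfloor .
$$

Since $H\le d^\alpha\le q^{4\alpha}$, we have $m\le q^{k+1}$. Let $a_1,\dots,a_m$ be the normalized indicators of the graphs in $\mathbb F_q^2$ of distinct polynomials of degree at most $k$, as in [24]. They are unit vectors with pairwise inner products in $[0,\mu]$.

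Choose $I$ uniformly. Set $b_I=H$ and all other $b_i=0$. Then $\Phi(a_I)=(H-1)^p+(m-1)\mu^p\le2H^p$. Every loss is at least $\mu^p$, so a successful output satisfies

$$
|H-\langle a_I,\hat\beta\rangle|^p\le(H-1)^p+2\varepsilon H^p<(H-\tfrac12)^p .
$$

Thus the list $\{i:\langle a_i,\hat\beta\rangle>1/2\}$ contains $I$. Since $\Phi(\hat\beta)\le4H^p$, the list has at most $1+2^{p+2}H^p$ elements, which is at most $m/4$ for large $d$.

Fix the random seed and run the algorithm on $b=0$. Unless $I$ is among the indices queried in that run, the real run has the same output. The success probability is therefore at most $n/m+1/4$. This forces $n\ge m/2\ge c(p,\alpha)d^{p/2}\varepsilon^{-p}$. ∎

***Proof of Proposition 3.*** Choose a prime $q\in[\sqrt d/2,\sqrt d]$, and index $q^2$ of the coordinates by $\mathbb F_q^2$. Let $h=\lceil p\rceil-1$. As blocks, take the graphs of $R=\lfloor(q/4h)^p\rfloor$ distinct polynomials of degree at most $h$. Each block has $q$ points, and two blocks share at most $h$.

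Let $M=\lfloor q/100\rfloor$. By Hoeffding's inequality and a union bound, there are vectors $c_S\in\{\pm1\}^q$, indexed by $S\subseteq\{1,\dots,M\}$, with $|\langle c_S,c_{S'}\rangle|\le q/4$ for $S\ne S'$. For each block $e$ and each $j\le M$, include the loss

$$
\max\Big(\max_{S\ni j}|\langle c_S,\beta_e\rangle|,\ \mu_e\Big)^p,
$$

where $\beta_e$ is the restriction of $\beta$ to $e$. This is an $\ell_\infty$ loss whose response carries $\mu_e$ in one extra coordinate.

Choose a block $e^*$ uniformly. Set $\mu_{e^*}=q/4$, and $\mu_e=h$ for the other blocks. Then $0<\sigma^p=\Phi(0)\le2M(q/4)^p\le Mq^p/2$.

Suppose $w$ has at most $RM/8$ nonzero entries, a number of order $d^{(p+1)/2}$. With probability at least $1/2$, the set $S=\{j:w_{e^*,j}=0\}$ has at least $3M/4$ elements. Let $\beta$ equal $c_S$ on $e^*$ and zero elsewhere. Every term with positive weight takes its least possible value $\mu_e^p$ at $\beta$, so $\beta$ minimizes the weighted objective. However, $\Phi(\beta)\ge|S|q^p\ge\frac32\sigma^p$. Averaging over $e^*$ gives a fixed $y$ with the stated property. ∎

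***Proof of Corollary 1.*** For Euclidean norms and $p\ge2$, Clarkson's inequality states that $|\frac{x+z}2|^p+|\frac{x-z}2|^p\le\frac12(|x|^p+|z|^p)$. Apply it to the residuals at $\beta$ and $\beta^*$, sum over $i$, and use $\Phi(\frac{\beta+\beta^*}2)\ge\sigma^p$. Together with (2), this gives

$$
|\beta-\beta^*|^p\le\sum_i\|X_i(\beta-\beta^*)\|_{(i)}^p\le2^{p-1}\big(\Phi(\beta)-\sigma^p\big).
$$

Condition on the event of Lemma 1. At stage $j\ge1$, run the iteration from the previous output with $\delta_j=2^{-j}$, the corresponding step size $\eta_j$, and $T_j=\lceil2^{p+2}/\eta_j\rceil\lesssim d^{p/2}2^{j(p-1)}$.

Let $e_j$ be the expected excess loss after stage $j$. Lemma 2 gives $e_1\lesssim\sigma^p$, and $e_j\le2^{1-j}\sigma^p+e_{j-1}/4$ for $j\ge2$. Hence $e_j\lesssim2^{-j}\sigma^p$. Stop at the first $j$ with $2^{-j}\le c\varepsilon$ and apply Markov's inequality. The sample sizes sum to $O(d^{p/2}\varepsilon^{1-p})$. ∎
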